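# Saddle Points Can Attract Score-Based Graduated Optimisation: A Robust Example and a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based generative models supply a family of smoothed priors with which linear inverse problems can be solved by graduated optimisation. The gradient-like method of Fernsel, Kereta and Denker skips smoothing levels until it finds a descent direction. Its limit points are stationary, and it was hypothesised to escape saddle points. We show that stationarity cannot be improved to local minimality. We construct two-pixel inpainting problems with exact scores, and arbitrarily fine schedules starting in the convex regime, for which a whole square of initial values converges to a nondegenerate saddle point. This persists under all sufficiently small changes of the prior, the operator and the data. We then determine how much injected noise removes the obstruction. We consider objectives that meet standard smoothness and growth conditions, and whose stationary points are nondegenerate and satisfy a step size bound. Uniform noise with radii decreasing to zero guarantees almost sure convergence to a local minimiser, for all such objectives and all schedules, if and only if the radii are not summable.

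## 1. Introduction

In a linear inverse problem, an image $x\in\mathbb R^n$ has to be estimated from a noisy observation $y$ of $Ax$. Given a prior density $p$, a common estimate is a minimiser of
$$\tfrac12\|Ax-y\|^2-\alpha\log p(x).$$
For multimodal priors this objective is typically non-convex. Graduated optimisation [2] approaches it through a sequence of smoothed objectives. Kobler and Pock [3] observed that score-based generative models (SGMs) [4] provide such a sequence.

Fernsel, Kereta and Denker [1] add two safeguards to this scheme. They skip a smoothing level when its gradient does not give a descent direction for the final objective, and they choose step sizes by the Armijo rule. They prove that every limit point is stationary [1, Theorem 3.2]. They close with the hypothesis that the method is also better at escaping saddle points and reaching local minima.

In this work, we show that no such guarantee holds, even for almost every initial value and generic problem data. The obstruction is the skipping rule, which acts as a feedback controller and can stabilise a saddle point. For any Armijo parameters, Theorem 3.1 gives a schedule and an open set of two-dimensional problems on which a saddle attracts a whole square of initial values.

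We also quantify the strength of this attraction. Suppose that each iterate is perturbed uniformly in a ball of radius $\sigma_i\downarrow0$. For the admissible objectives of Definition 3.3, convergence to a local minimiser is guaranteed for every schedule exactly when $\sum_i\sigma_i=\infty$. Thus $\sigma_i=1/i$ suffices, whereas $\sigma_i=i^{-1.01}$ does not.

## 2. Background

### 2.1 Graduated Optimisation with Score-based Models

Let $\pi$ be the prior. A forward diffusion with transition kernel $\mathcal N(\gamma_tx_0,\nu_t^2I)$ turns $\pi$ into densities $p_t$. For $0<t_{\min}\le t\le t_{\max}$ and weights $\alpha_t>0$, set
$$F(x,t)=\tfrac12\|Ax-y\|^2-\alpha_t\log p_t(x),\qquad G=\nabla_xF,\qquad f=F(\cdot,t_{\min}).\tag{1}$$
A *schedule* is a non-increasing sequence $(t_j)$ with $t_1=t_{\max}$ and $t_j\to t_{\min}$. Its *gaps* are $\delta_j=t_j-t_{j+1}$.

### 2.2 The Gradient-like Method

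We study Algorithm 2 of [1] with the adaptive smoothing schedule, run for infinitely many iterations. We allow perturbations $w_i$, and $w_i=0$ gives the original method.

**Algorithm 1.** Fix $c,\beta\in(0,1)$ and $x_1\in\mathbb R^n$, and put $j_0=0$. For $i=1,2,\dots$, as long as $\nabla f(x_i)\ne0$:

1. Let $j_i$ be the smallest $j>j_{i-1}$ with $\langle\nabla f(x_i),G(x_i,t_j)\rangle>0$. Put $\tau_i=t_{j_i}$ and $d_i=-\tau_iG(x_i,\tau_i)$.
2. Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with $f(x_i+\lambda d_i)\le f(x_i)+c\lambda\langle\nabla f(x_i),d_i\rangle$.
3. Set $x_{i+1}=x_i+\lambda_id_i+w_i$.

Suppose that $\nabla^2f\preceq LI$ between $x_i$ and $x_i+d_i$. By Taylor's theorem, the inequality in step 2 then holds for every $\lambda\in(0,1]$ with
$$\lambda\tau_iL\,\|G(x_i,\tau_i)\|^2\le2(1-c)\langle\nabla f(x_i),G(x_i,\tau_i)\rangle.\tag{2}$$

**Remark 1.** The proof in [1] takes $(\tau_i)$ to be a subsequence of the schedule, as we do, although the formula displayed there would also let a level repeat. Unlimited repetition must be excluded for stationarity to hold. For $F(x,t)=\frac12(x-t)^2$ with $t_{\max}<1$ and $x_1>t_{\max}$, it would keep the level at $t_{\max}$ and the iterates above $t_{\max}$ forever.

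### 2.3 Saddle Avoidance

Gradient descent with a small constant step avoids strict saddles from almost every initial value [5]. Muşat and Boumal extend this to predetermined sequences of iteration maps [6] and to a modified Armijo rule [7]. They also exhibit a step size that sends an open set onto a saddle, an effect that disappears when the step size is perturbed [7, Remarks 6 and 12]. Avoidance through noise goes back to Pemantle [8], and a recent pathwise theory is given in [9]. These results do not cover a smoothing level selected from the current iterate.

For annealed priors, Hurault [10] proves asymptotic stationarity of several plug-and-play schemes under any monotone schedule with a positive floor. Park et al. [11] prove saddle escape for a stochastic scheme at a fixed noise level, while their guarantee under annealing is stationarity.

Our construction borrows two ideas. The first is that quantised feedback can stabilise an unstable linear system [12, 13], even with an imprecise switching threshold, as in the beta-encoders of [14]. The second is the delayed loss of stability in slowly varying systems [15].

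## 3. Methods

### 3.1 A 2D Inpainting Example

Write $x=(u,v)$. We use the variance-preserving diffusion $dx_t=-5x_t\,dt+\sqrt{10}\,d\mathbf w_t$, with
$$\gamma_t=e^{-5t},\qquad\alpha_t=\nu_t^2=1-\gamma_t^2,\qquad[t_{\min},t_{\max}]=[\tfrac25,\tfrac12].$$
Put $\gamma_*=\gamma_{t_{\min}}=e^{-2}$ and $\ell=(\frac32(e^4-1))^{1/2}$. The prior has two atoms $(100\pm\ell,120)$, with masses proportional to $e^{\pm\theta}$. Only the second pixel is observed: $A=(0\ \ 1)$ and $y=120\gamma_*$. We denote the functions in (1) by $F_\theta$, $G_\theta$ and $f_\theta$.

In the moving coordinates $\xi=100\gamma_t-u$ and $\chi=60(\gamma_t+\gamma_*)-v$, differentiation gives
$$-G_\theta(x,t)=\big(\varphi_\theta(\xi,t),\,2\chi\big),\qquad\varphi_\theta(\xi,t)=\xi-\gamma_t\ell\tanh\Big(\frac{\gamma_t\ell\,\xi}{\nu_t^2}-\theta\Big).\tag{3}$$
We have $1-q(t)\le\partial_\xi\varphi_\theta\le1$, where $q(t)=\gamma_t^2\ell^2/\nu_t^2$. Since $q(t_{\min})=\frac32$ and $q'\le-10q$,
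$$q(t_{\max})<0.6,\qquad\int_{t_{\min}}^{t_{\max}}(q-1)\,dt\le0.15(1-e^{-1})-0.1<0.\tag{4}$$

In particular, $F_\theta(\cdot,t_{\max})$ is strongly convex. The first derivatives of $G_\theta$ in $x$ and $t$ are globally bounded, because $z\operatorname{sech}^2z$ is bounded. Hence the assumptions of [1, Theorem 3.2] hold.

Stationary points of $f_\theta$ correspond to roots of $z=\frac32\tanh(z-\theta)$. For small $\theta$ there are exactly three, all nondegenerate: two local minimisers and one saddle. For $\theta=0$ the saddle is $x^*=\gamma_*(100,120)$, and
$$H:=\nabla^2f_0(x^*)=\operatorname{diag}(-\tfrac12,2),\qquad b:=\partial_tG_0(x^*,t_{\min})=B\,(-5,12),\qquad B:=50\gamma_*.$$

### 3.2 Attraction to the Saddle Point

**Theorem 3.1.** *Let $c,\beta\in(0,1)$ and $M>0$, and let $\sigma_1\ge\sigma_2\ge\dots>0$ be summable. For every sufficiently small $h>0$ there are $\theta=O(h)$, a schedule with all gaps at most $h$, a closed ball $\Omega$ and a number $\rho>0$ with the following property.*

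*Let $F$ be any objective whose gradient $G$ is within $\rho$ of $G_\theta$ in $C^1(\Omega\times[t_{\min},t_{\max}])$. Then, for every $x_1\in[-M,8]^2$ and all perturbations with $\|w_i\|\le\rho\sigma_i$, Algorithm 1 converges to a nondegenerate saddle point of $f$. Moreover, $\lambda_i=1$ for all $i>\lceil h^{-1/2}\rceil$.*

The theorem includes the original method, $w_i=0$. For $M=8$, a standard Gaussian initial value lies in the square with probability above $1-10^{-14}$. The permitted changes of $F$ include all small changes of $A$, $y$, the atoms and their masses. One may also replace the atoms by narrow Gaussians, or the exact score by a $C^1$-close learned gradient field.

The main ingredient is an invariant region near the saddle. Call a schedule *$\varepsilon$-regular* if $(1-\varepsilon)\delta_j\le\delta_{j+1}\le\delta_j$ for all $j$. Define the *state* $(\eta_i,\zeta_i)$ of the method and a box $\mathcal B$ by
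$$G(x_i,\tau_i)=-B\,\delta_{j_i}\,(5\eta_i,\,12\zeta_i),\qquad\mathcal B=[5.5,\,9]\times[1.2,\,2.6].\tag{5}$$

**Lemma 3.2.** *Given $c\in(0,1)$, the following holds for all sufficiently small $\varepsilon>0$. Let $U$ be the closed ball of radius $r\in(0,1]$ about $x^*$. Assume that $G$ is $C^1$ on $U\times[t_{\min},t_{\min}+\varepsilon r]$ and satisfies there*
$$\|D_xG-H\|\le\varepsilon,\qquad\|\partial_tG-b\|\le\varepsilon,\qquad\|\nabla f(x^*)\|\le\varepsilon r.\tag{6}$$
*Let the schedule be $\varepsilon$-regular. Suppose that at some iteration $J$,*
$$j_J=J,\qquad t_J\le t_{\min}+\varepsilon r,\qquad x_J\in U,\qquad(\eta_J,\zeta_J)\in\mathcal B,$$
*and that $\|w_i\|\le\varepsilon\delta_{2i}$ for $i\ge J$. Then $(\eta_i,\zeta_i)\in\mathcal B$ and $\lambda_i=1$ for all $i\ge J$, and $(x_i)$ converges to a nondegenerate saddle point of $f$.*

Up to small errors, the state evolves by
$$(\eta,\zeta)\mapsto(1.2\eta-k,\ 0.2\zeta+k),\qquad k=\begin{cases}1,&30\eta<169+28.8\zeta,\\2,&\text{otherwise},\end{cases}$$
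where $k$ is the number of levels advanced. The saddle repels through the factor $1.2$. When $\eta$ grows too large, the descent test fails, a level is skipped, and $\eta$ is pushed back. All proofs not given in this section are in the Appendix.

**Remark 2.** It is suggested in [1] that the descent condition be enforced only after a set number of iterations. Suppose that the first $N$ iterations use $j_i=i$ and $\lambda_i=1$ without any test. If $3h^{-1/2}\le N\le1/(2h)$, then Theorem 3.1 holds for all $x_1\in[-M,M]^2$. For this variant, any prescribed bounded set can therefore be attracted to the saddle.

### 3.3 The Noise Threshold

**Definition 3.3 (Admissible objectives).** An objective $F$ on $\mathbb R^n\times[t_{\min},t_{\max}]$ is *admissible* if

- (a) $G$ is $C^1$, with $\|D_xG\|\le L$ and $\|\partial_tG\|\le L$ for some $L$;
- (b) $f$ is bounded below, and $\|\nabla f(x)\|\to\infty$ as $\|x\|\to\infty$;
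- (c) at every stationary point, $\nabla^2f$ is invertible and all its eigenvalues are less than $2/t_{\min}$.

The eigenvalue bound is the usual stability condition for a gradient step of size $t_{\min}$. By Section 3.1, $F_\theta$ is admissible for small $\theta$.

By *uniform noise of radii $\sigma_i$* we mean $w_i=\sigma_i\omega_i$, where the $\omega_i$ are independent and uniform on the unit ball.

**Theorem 3.4.** *Let $F$ be admissible, and let $\sigma_i>0$ satisfy $\sigma_i\to0$ and $\sum_i\sigma_i=\infty$. For every schedule, all $c,\beta\in(0,1)$ and every non-stationary $x_1$, Algorithm 1 with uniform noise of radii $\sigma_i$ converges almost surely to a strict local minimiser of $f$.*

No rate is imposed on the schedule, so the bias $G(x_i,\tau_i)-\nabla f(x_i)$ may be much larger than the noise. No lower bound on the Armijo steps is assumed either. The two theorems match.

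**Corollary 3.5.** *Fix $c,\beta\in(0,1)$ and a positive non-increasing sequence $\sigma_i\to0$. The following are equivalent.*

1. *$\sum_i\sigma_i=\infty$.*
2. *For every admissible objective of the form (1), every schedule and almost every $x_1$, Algorithm 1 with uniform noise of radii $\sigma_i$ converges almost surely to a local minimiser.*

*Proof.* Theorem 3.4 shows that 1 implies 2. If $\sum_i\sigma_i<\infty$, take $\theta$, $\rho$ and the schedule from Theorem 3.1, and consider $\rho^{-2}F_\theta(\rho x,t)$. This objective is admissible. Up to a function of $t$ it has the form (1): divide the atoms, the data and the diffusion coefficient by $\rho$, and divide $\alpha_t$ by $\rho^2$. Its iterates, multiplied by $\rho$, are the iterates for $F_\theta$ with perturbations $\rho w_i$. They therefore converge to a saddle from a square of initial values, for every realisation of the noise. ∎

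## 4. Discussion

The attraction in Theorem 3.1 is caused by the descent test. Consider $F_\theta$ with unit steps, no noise and no skipping. The first coordinate then evolves by strictly increasing maps, which are expanding near the saddle for $t$ close to $t_{\min}$. At most one value of $u_1$ leads to the saddle. Adding the safeguards enlarges a basin of measure zero to one that contains a square.

The threshold has a simple interpretation. The method counteracts a perturbation of size $\sigma_i$ by lowering the smoothing level by a comparable amount. The level never rises, so the total available correction is $t_{\max}-t_{\min}$. Non-summable noise exhausts it.

The schedule in Theorem 3.1 is constructed for the purpose, and the neighbourhood of $F_\theta$ is small and depends on $h$. The theorem rules out a generic guarantee, but does not say how often trained imaging priors show this behaviour. Theorem 3.4 does not cover degenerate stationary points or unbounded noise.

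## 5. Conclusion

The stationarity theorem of [1] cannot be upgraded to convergence to local minima, even with exact scores, a convex starting objective, random initialisation and generic data. On admissible objectives, decreasing uniform noise provides this upgrade for all schedules precisely when its radii, tending to zero, are not summable. Whether the skipping rule can also stabilise saddles with several unstable directions remains open.

## Appendix

### Proof of Lemma 3.2

All constants in $O(\cdot)$ are absolute. Put $s_j=t_j-t_{\min}$. Regularity gives $s_j\ge\delta_j\sum_{k\ge0}(1-\varepsilon)^k$, that is, $\delta_j\le\varepsilon s_j$.

We show by induction on $i\ge J$ that $x_i\in U$, $j_i\le2i$ and $(\eta_i,\zeta_i)\in\mathcal B$. Assume this for $i$, and abbreviate $j=j_i$, $(\eta,\zeta)=(\eta_i,\zeta_i)$ and $e=G(x_i,t_j)$.

**Location.** We have $\|e\|=O(\delta_j)=O(\varepsilon s_j)$. Integrating $\partial_tG$ gives
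$$\nabla f(x_i)=-s_j\big(b+O(\varepsilon)\big).\tag{7}$$
By (6), $\|\nabla f(x_i)-\nabla f(x^*)\|\ge(\frac12-\varepsilon)\|x_i-x^*\|$, so $\|x_i-x^*\|=O(\varepsilon r)$. Also $\|d_i\|=O(\delta_j)$ and $\|w_i\|\le\varepsilon\delta_{2i}\le\varepsilon\delta_j$. Hence $x_{i+1}$ and all trial points lie in $U$.

**The unit step is accepted.** Suppose first that $\eta\le5\zeta$. By (5) and (7),
$$\langle\nabla f(x_i),e\rangle=B^2s_j\delta_j\big(144\zeta-25\eta+O(\varepsilon)\big)\ge20B^2\delta_j^2/\varepsilon.$$
Since $\|e\|^2=O(\delta_j^2)$, condition (2) holds with $\lambda=1$ when $\varepsilon$ is small relative to $1-c$.

If $\eta>5\zeta$, then throughout $U$,
$$e^\top\nabla^2f\,e=B^2\delta_j^2\big(288\zeta^2-12.5\eta^2+O(\varepsilon)\big)<0.$$
Thus $f$ is concave along the descent direction $d_i$, and again $\lambda_i=1$.

**The next level.** Since $I-t_{\min}H=\operatorname{diag}(1.2,\,0.2)$, for $k\in\{1,2\}$ we obtain
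$$\begin{aligned}G(x_{i+1},t_{j+k})&=(I-t_{\min}H)e-k\delta_jb+O(\varepsilon\delta_j)\\&=-B\delta_j\big(5(1.2\eta-k),\ 12(0.2\zeta+k)\big)+O(\varepsilon\delta_j).\end{aligned}$$
Formula (7) also holds at $x_{i+1}$. Therefore $\nabla f(x_{i+1})\ne0$, and
$$\langle\nabla f(x_{i+1}),G(x_{i+1},t_{j+k})\rangle=B^2s_j\delta_j\big(169k-30\eta+28.8\zeta+O(\varepsilon)\big).$$
On $\mathcal B$, the quantity $169k-30\eta+28.8\zeta$ exceeds $100$ for $k=2$. For $k=1$ it exceeds $2$ if $\eta\le6.7$, and it is below $-2$ if $\eta\ge8.2$. So $j_{i+1}=j+k\le2(i+1)$, and one of two cases occurs:

- $k=1$ and $\eta\le8.2$, so that $1.2\eta-k\in[5.6,\,8.84]$;
- $k=2$ and $\eta\ge6.7$, so that $1.2\eta-k\in[6.04,\,8.8]$.

In both cases $0.2\zeta+k\in[1.24,\,2.52]$. These ranges are at least $0.04$ away from the boundary of $\mathcal B$. As $\delta_{j+k}=\delta_j(1+O(\varepsilon))$, the new state lies in $\mathcal B$, which completes the induction.

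Finally, $\sum_{i\ge J}\|x_{i+1}-x_i\|=O(\sum_j\delta_j)<\infty$, so the iterates converge in $U$. The limit is stationary by (7), and its Hessian is within $\varepsilon$ of $H$. ∎

### Proof of Theorem 3.1

Fix a small $\varepsilon>0$ for which Lemma 3.2 holds. Choose $r\in(0,1]$ so that $G_0$ satisfies (6) with strict inequalities. Then so does $G_\theta$ for small $\theta$.

Constants in $O(\varepsilon)$ and $O(\varepsilon r)$ are absolute. All other asymptotic notation refers to $h\to0$ with $c,\beta,M,\varepsilon,r$ fixed, uniformly in the iteration index. The letter $\kappa$ denotes positive constants independent of $h$.

**Step 1: the schedule.** Write $\gamma_j=\gamma_{t_j}$ and $q_j=q(t_j)$. Starting from $t_1=\frac12$, define levels by
$$\gamma_{j+1}=\gamma_j(1+ht_j)\qquad(j\le J),$$
where $J$ is the first index with $t_J\le t_{\min}+\varepsilon r/2$. Then $\delta_j=\frac15\log(1+ht_j)=ht_j/5+O(h^2)$. These gaps satisfy the regularity inequalities for small $h$, and $1/(2h)<J=O(1/h)$.

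For $j\ge J$, put
$$\bar\sigma_j=\max_{J\le l\le j}(1-\varepsilon)^{j-l}\sigma_{\lceil l/2\rceil}.$$
This sequence is summable and satisfies $(1-\varepsilon)\bar\sigma_j\le\bar\sigma_{j+1}\le\bar\sigma_j$. Continue the schedule with the gaps
$$\delta_j=\rho_0\bar\sigma_j+(\delta_J-\rho_0\bar\sigma_J)\,Q^{j-J}\qquad(j\ge J),$$
where $Q$ is determined by $\sum_{j\ge J}\delta_j=t_J-t_{\min}$. As $\rho_0\to0$,
$$Q\to1-\frac{\delta_J}{t_J-t_{\min}}\in(1-\varepsilon,1).$$
For small $\rho_0>0$, the schedule is therefore $\varepsilon$-regular, its gaps are at most $h$, and
$$\delta_{2i}\ge\rho_0\sigma_i\qquad(i\ge J).\tag{8}$$

**Step 2: the choice of $\theta$.** By (3), a unit step at level $t_j$, followed by the change of level to $t_{j+1}$, acts on $\xi$ by
$$\Psi_j(\xi)=\xi-t_j\varphi_\theta(\xi,t_j)+100ht_j\gamma_j.$$
This map is decreasing in $\theta$, and
$$0<\Psi_j'\le a_j:=1+t_j(q_j-1).$$
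Since $q'\le-10q$ and $t\ge\frac25$, the numbers $a_j$ increase with $j$. Let $J'$ be the first index with $t_{J'}\le t_{\min}+\varepsilon r$. Then $J-J'\ge\kappa/h$, and $a_j\ge1.1$ for $j\ge J'$.

Define $\theta_h$ by $\ell\tanh\theta_h=100h$. For $\theta=\theta_h$ we have $\Psi_j(0)=0$ for all $j\le J$. Now let $\theta=\theta_h+\vartheta$ with $0\le\vartheta\le h^3$. Write the orbit of $0$ as $-Y_j$, so that $Y_1=0$ and $Y_j\ge0$.

Suppose that
$$\max_{j\le J}Y_j\le40h\gamma_*.\tag{9}$$
All arguments of $\tanh$ along the orbit are then $O(h)$. The mean value theorem gives
$$Y_{j+1}=(a_j+O(h^2))Y_j+k_j\vartheta,$$
with $k_j$ between two positive constants. Because $J=O(1/h)$, it follows that $Y_j$ lies between two positive constant multiples of $\vartheta S_j$, where $S_1=0$ and $S_{j+1}=a_jS_j+1$.

The sequence $(S_j)$ increases because $(a_j)$ does, and $S_J\ge1.1^{\kappa/h}S_{J'}$ with $S_{J'}\ge1$. Hence (9) fails at $\vartheta=h^3$. By continuity, we can fix $\vartheta\in(0,h^3)$ for which (9) is an equality.

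For this $\theta$, the same comparison gives $Y_j=o(h)$ for $j\le J'$. The recursion shows that $Y_j$ increases from $J'$ on. In summary,
$$Y_j=o(h)\ \ (j\le J'),\qquad0\le Y_j\le Y_J=40h\gamma_*\ \ (j\le J).\tag{10}$$
Expanding (3) also yields
$$\bar\varphi_j:=\varphi_\theta(-Y_j,t_j)=100h\gamma_j+(q_j-1)Y_j+o(h).\tag{11}$$

**Step 3: the initial value is forgotten.** Put $m=\lceil h^{-1/2}\rceil$ and $\lambda_0=\beta(1-c)$. A *free run* is a sequence
$$x_{j+1}=x_j-\lambda_jt_jG_\theta(x_j,t_j)\qquad(j<J)$$
with $x_1\in[-M,8]^2$, arbitrary $\lambda_j\in[\lambda_0,1]$ for $j\le m$, and $\lambda_j=1$ for $j>m$. The estimates below are uniform over all free runs.

Let $(\xi_j,\chi_j)$ be the moving coordinates of $x_j$ at level $t_j$. Put $X_j=\xi_j+Y_j$ and $E_j=-G_\theta(x_j,t_j)$. Since $100e^{-5/2}>8$ and $60(e^{-5/2}+e^{-2})>8$, both $X_1$ and $\chi_1$ are positive. For suitable $\mu_j\in[1-q_j,1]$,
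$$\begin{aligned}E_j&=(\bar\varphi_j+\mu_jX_j,\ 2\chi_j),\\X_{j+1}&=(1-\lambda_jt_j\mu_j)X_j+(1-\lambda_j)t_j\bar\varphi_j,\\\chi_{j+1}&=(1-2\lambda_jt_j)\chi_j+60ht_j\gamma_j.\end{aligned}$$

For $j\le2m$ we have $t_j=\frac12-O(\sqrt h)$. Hence $\mu_j\ge0.4$ by (4), and $\bar\varphi_j>0$ by (10) and (11). In this range, $X_j$, $\chi_j$ and both components of $E_j$ are therefore positive. Both recursions contract by a fixed factor and have forcing $O(h)$, so $X_{m+1}$ and $\chi_{m+1}$ are $O(h)$.

For $j>m$ we have $|X_{j+1}|\le a_j|X_j|$. By (4), and because $q>1$ on $[t_{\min},t_J]$,
$$\sum_{m<l<J}\log a_l\le\sum_{m<l<J}t_l(q_l-1)=\frac5h\Big(\int_{t_J}^{t_{\max}}(q-1)\,dt+o(1)\Big)\le-\frac\kappa h.$$
The running averages of an increasing sequence increase, and $J=O(1/h)$. Thus
$$\prod_{m<l<j}a_l\le e^{-\kappa(j-m-1)}\qquad(m<j\le J).$$
Also, for $j>m$ the difference $\chi_j-30h\gamma_j$ contracts by the factor $1-2t_j\in[0,\frac15]$, with forcing $O(h^2)$.

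Put $p=(100,60)$ and $D_j=\gamma_*-\gamma_j$. We conclude that $E_j=O(h)$ for $m<j\le J$, and that for $2m<j\le J$,
$$x_j=x^*-D_jp+O(h),\qquad E_j=h\gamma_jp+\big((q_j-1)Y_j,\,0\big)+o(h).\tag{12}$$

**Step 4: free runs pass the tests.** We claim that
$$\begin{aligned}\langle-\nabla f_\theta(x_j),E_j\rangle&>\|E_j\|^2&&(j\le m),\\(1-c)\langle-\nabla f_\theta(x_j),E_j\rangle&>\|E_j\|^2&&(m<j\le J).\end{aligned}\tag{13}$$
Note that $D_j\ge\kappa$ for all $j\le J$. We distinguish three ranges.

*Range $j\le2m$.* Here $D_j>0.05$. By (3),
$$-\nabla f_\theta(x_j)=\big(\varphi_\theta(\xi_j+100D_j,t_{\min}),\ 2\chi_j+120D_j\big).$$
Since $\gamma_t\ell\le\gamma_*\ell<1.25$, each component exceeds the corresponding positive component of $E_j$ by more than $2$. The inner product is thus at least $\|E_j\|^2+2\|E_j\|$. This proves (13) in this range, because $E_j=O(h)$ for $j>m$.

*Range $2m<j\le J'$.* We have $\nabla^2f_0\succeq H$ everywhere and $p^\top Hp=2200$. Hence
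$$\langle-\nabla f_0(x^*-D_jp),p\rangle\ge2200D_j.$$
By (10), (12) and $\theta=O(h)$, the inner product in (13) is at least $\kappa h$, while $\|E_j\|^2=O(h^2)$.

*Range $J'<j\le J$.* Now $D_j=O(\varepsilon r)$, $q_j=\frac32+O(\varepsilon)$ and $Hp=(-50,120)$. With $Z_j=Y_j/(2h\gamma_*)\in[0,20]$, (12) gives
$$\begin{aligned}-\nabla f_\theta(x_j)&=D_j\big((-50,120)+O(\varepsilon)\big)+O(h),\\E_j&=h\gamma_*\big((100+Z_j,\,60)+O(\varepsilon)\big)+o(h).\end{aligned}$$
The inner product is at least $D_jh\gamma_*(1200-O(\varepsilon))-o(h)\ge\kappa h$. This completes the proof of (13).

At $j=J$ we have $Z_J=20$ and $B\delta_J=4h\gamma_*(1+O(\varepsilon))+o(h)$. The state (5) at level $t_J$ is therefore
$$(\eta_J,\zeta_J)=(6,\ 1.25)+O(\varepsilon)+o(1),$$
which lies in the interior of $\mathcal B$. Moreover, $\|x_J-x^*\|=O(\varepsilon r)+O(h)<r$.

**Step 5: perturbation.** Fix $h$. Let $\Omega$ be a closed ball whose interior contains $U$, all free runs and all points $x_j+t_jE_j$.

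The free runs are parametrised by a compact set, and Step 4 consists of finitely many strict inequalities. For small $\rho$, these inequalities persist when $G_\theta$ is replaced by $G$ and perturbations $\|w_j\|\le\rho\sigma_j$ are added to the free runs. We may also assume that (6) holds, that $\nabla^2f\preceq4I$ on $\Omega$, and that $\rho\le\varepsilon\rho_0$.

By induction, the first $J$ iterates of Algorithm 1 form such a perturbed free run. Indeed, at iteration $j$, (13) shows that the level $t_j$ is accepted. Condition (2), with $L=4$ and $t_j\le\frac12$, then gives $\lambda_j\ge\lambda_0$ for $j\le m$ and $\lambda_j=1$ for $j>m$.

By (8), $\|w_i\|\le\varepsilon\delta_{2i}$ for $i\ge J$. Lemma 3.2 now applies and proves the theorem. ∎

**Proof of Remark 2.** With unit steps throughout, the product estimate of Step 3 applies from $l=1$. It gives $|X_j|\le|X_1|e^{-\kappa(j-1)}$, whatever the sign of $X_1$. Likewise, $\chi_j-30h\gamma_j$ contracts from the first step. Hence (12) holds for all $x_1\in[-M,M]^2$. Since $2m\le N<J$, no test is made in the first range of Step 4, and the rest of the proof is unchanged. ∎

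### Proof of Theorem 3.4

By (b) and (c), $f$ has finitely many stationary points. Almost surely no iterate is one of them. Write $g_i=\nabla f(x_i)$ and $e_i=G(x_i,\tau_i)$. Since $j_i\ge i$, we have $\|e_i-g_i\|\le L(t_i-t_{\min})\to0$. By (2),
$$\lambda_i\ge\min\Big\{1,\ \kappa_0\frac{\langle g_i,e_i\rangle}{\|e_i\|^2}\Big\},\qquad\kappa_0=\frac{2\beta(1-c)}{Lt_{\max}}.\tag{14}$$

**Step 1: the iterates converge.** The perturbation $w_i$ changes $f$ by $O(\sigma_i(1+\|g_i\|))$. Together with (14) and the Armijo inequality, this gives a constant $\kappa>0$ such that, for each $a>0$ and all sufficiently large $i$,
$$\|g_i\|\ge a\quad\Longrightarrow\quad f(x_{i+1})\le f(x_i)-\kappa a^2.\tag{15}$$
It also gives $f(x_{i+1})\le f(x_i)+o(1)$ in all cases.

Consider a closed interval, bounded or not, that has nonempty interior and contains no critical value. By (b), $\|\nabla f\|$ is bounded away from zero on its preimage. So $f(x_i)$ crosses such an interval upwards only finitely often, and it cannot tend to $+\infty$. As $f$ is bounded below and has finitely many critical values, $f(x_i)$ converges.

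Now (15) gives $g_i\to0$. The iterates approach the finite stationary set, and $x_{i+1}-x_i\to0$. Hence they converge to one stationary point.

**Step 2: localisation.** Let $x^\circ$ be a stationary point whose Hessian $H^\circ$ has a negative eigenvalue. It remains to show that $x_i\to x^\circ$ has probability zero.

Let $P$ be the orthogonal projection onto the span of the eigenvectors of $H^\circ$ with negative eigenvalues. By (c), there is $\mu\in(0,1)$ such that the spectrum of $t_{\min}H^\circ$ lies in $(-\infty,-\mu]\cup[\mu,2-\mu]$. For $t$ near $t_{\min}$, the implicit function theorem gives a $\Lambda$-Lipschitz curve $x^\circ(t)$ with $G(x^\circ(t),t)=0$ and $x^\circ(t_{\min})=x^\circ$.

We will choose $\vartheta\in(0,1)$ small, and then $\varepsilon>0$ small. Take $r>0$ such that $\|D_xG-H^\circ\|\le\varepsilon$ whenever
$$\|x-x^\circ\|\le(2+2Lt_{\max})r,\qquad t\le t_{\min}+r.$$
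Let $i_0$ be so large that $\sigma_i\le r$ for $i\ge i_0$, that $t_{i_0}-t_{\min}\le\min\{r,\varepsilon\}$, and that $x^\circ(t)$ is defined and within $r$ of $x^\circ$ for $t\le t_{i_0}$.

Let $T$ be the first $i\ge i_0$ with $\|x_i-x^\circ\|>r$. It suffices to prove $\mathbb P(T=\infty)=0$ for each such $i_0$. For $i_0\le i<T$, the points $x_i$, $x_i+\lambda_id_i$ and $x_{i+1}$ all lie in the ball on which $D_xG$ is controlled. Define
$$z_i=x_i-x^\circ(\tau_i),\qquad\hat z_i=z_i+\lambda_id_i,\qquad\Delta_i=\tau_i-\tau_{i+1},$$
$$V(z)=\|Pz\|-\vartheta\|z\|,\qquad W_i=\lambda_i\big(\|Pz_i\|+\vartheta\|z_i\|\big),\qquad N_i=\frac{\sigma_i^2}{\|\hat z_i\|+\sigma_i}.$$
Then
$$\|z_{i+1}-\hat z_i-w_i\|\le\Lambda\Delta_i.\tag{16}$$
Let $\mathbb E_i$ denote expectation given $\omega_1,\dots,\omega_{i-1}$. These variables determine $x_i$, $j_i$ and $\lambda_i$. In the next two steps we work on the event $\{T>i\}$.

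**Step 3: the drift of $V$.** We have
$$\hat z_i=(I-\lambda_it_{\min}H^\circ)z_i+O(\varepsilon\lambda_i\|z_i\|).$$
By the choice of $\mu$, there is a constant $C$, independent of $\vartheta$ and $\varepsilon$, with
$$\begin{aligned}\|P\hat z_i\|&\ge(1+\lambda_i\mu)\|Pz_i\|-C\varepsilon\lambda_i\|z_i\|,\\\|\hat z_i\|&\le(1-\lambda_i\mu)\|z_i\|+C\lambda_i\|Pz_i\|+C\varepsilon\lambda_i\|z_i\|.\end{aligned}$$
If $C\vartheta\le\mu/2$ and $4C\varepsilon\le\vartheta\mu$, it follows that $V(\hat z_i)\ge V(z_i)+\frac\mu2W_i$.

Jensen's inequality gives
$$\mathbb E_i\|P(\hat z_i+w_i)\|\ge\|P\hat z_i\|,\qquad\mathbb E_i\|\hat z_i+w_i\|\le\sqrt{\|\hat z_i\|^2+\sigma_i^2}\le\|\hat z_i\|+N_i.$$
Since $V$ is $2$-Lipschitz, (16) yields
$$\mathbb E_iV(z_{i+1})\ge V(z_i)+\tfrac\mu2W_i-\vartheta N_i-2\Lambda\,\mathbb E_i\Delta_i.\tag{17}$$

**Step 4: noise forces a step or a drop in level.** We show that
$$\mathbb E_i[W_{i+1}+\Delta_i]\ge\kappa_2(N_i+\vartheta\sigma_i),\tag{18}$$
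where $\kappa_2>0$ does not depend on $\vartheta$ or $\varepsilon$.

There is $\kappa_1\in(0,1)$, depending only on $H^\circ$, such that for all $a\in\mathbb R^n$ and $s\in\mathbb R$,
$$\mathbb P\big(\big|\|a+H^\circ\omega_i\|-s\big|\le2\kappa_1\big)\le\tfrac14,\qquad\mathbb P\big(\|P(a+\omega_i)\|\le2\kappa_1\big)\le\tfrac14.$$
Indeed, $\omega_i$ and $H^\circ\omega_i$ have bounded densities with bounded support. A slab or spherical shell of thickness $4\kappa_1$ meets a fixed ball in volume $O(\kappa_1)$, uniformly in its position and radius.

Let $t^+=t_{j_i+1}$ be the next candidate level. Put
$$G_\pm(x)=\tfrac12\big(G(x,t^+)\pm\nabla f(x)\big),\qquad\psi=\|G_+\|-\|G_-\|.$$
Then
$$\langle\nabla f,G(\cdot,t^+)\rangle=\psi\cdot(\|G_+\|+\|G_-\|),\qquad\|G_+\|+\|G_-\|\ge\max\{\|\nabla f\|,\|G(\cdot,t^+)\|\}.\tag{19}$$
The derivatives of $G_+$ and $G_-$ are within $\varepsilon$ of $H^\circ$ and $0$, respectively. With $\hat x=x_i+\lambda_id_i$, the value $\psi(x_{i+1})$ therefore differs from
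$$\|G_+(\hat x)+H^\circ w_i\|-\|G_-(\hat x)\|$$
by at most $2\varepsilon\sigma_i$. Take $\varepsilon\le\kappa_1/2$. With conditional probability at least $\frac12$,
$$|\psi(x_{i+1})|\ge\kappa_1\sigma_i\qquad\text{and}\qquad\|P(\hat z_i+w_i)\|\ge2\kappa_1\sigma_i.$$
It is enough to bound $W_{i+1}+\Delta_i$ from below on this event. If $\Delta_i\ge\kappa_1\sigma_i/\max\{L,\Lambda\}$, the required bound holds because $N_i+\vartheta\sigma_i\le2\sigma_i$. So assume the opposite inequality.

If $\psi(x_{i+1})$ were negative, (19) would give
$$\langle g_{i+1},e_{i+1}\rangle\le\langle g_{i+1},G(x_{i+1},t^+)\rangle+L\Delta_i\|g_{i+1}\|\le(L\Delta_i-\kappa_1\sigma_i)\|g_{i+1}\|<0,$$
contrary to the descent test. Thus $\psi(x_{i+1})\ge\kappa_1\sigma_i$, the level $t^+$ is accepted, and
$$\langle g_{i+1},e_{i+1}\rangle\ge\kappa_1\sigma_i\max\{\|g_{i+1}\|,\|e_{i+1}\|\}.$$
In particular $\|e_{i+1}\|\ge\kappa_1\sigma_i$, and (14) gives
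$$L\lambda_{i+1}\|z_{i+1}\|\ge\lambda_{i+1}\|e_{i+1}\|\ge\min\{1,\kappa_0\}\,\kappa_1\sigma_i.$$
By (16), $\|Pz_{i+1}\|\ge\kappa_1\sigma_i$ and $\|z_{i+1}\|\le\|\hat z_i\|+2\sigma_i$. Consequently
$$W_{i+1}=\lambda_{i+1}\|z_{i+1}\|\Big(\frac{\|Pz_{i+1}\|}{\|z_{i+1}\|}+\vartheta\Big)\ge\frac{\min\{1,\kappa_0\}\kappa_1}{L}\Big(\frac{\kappa_1}2N_i+\vartheta\sigma_i\Big).$$
This proves (18).

**Step 5: summation.** Require also that $\vartheta\le\mu\kappa_2/2$. Multiply (17) and (18) by $\mathbf 1_{\{T>i\}}$, take expectations, and sum over $i_0\le i\le I$.

The increments of $V$ telescope to a bounded quantity, and $\sum_i\Delta_i\le t_{\max}$. The stopped sums of $W_i$ and of $W_{i+1}$ differ only by bounded end terms. Hence there is a constant $C'$, independent of $I$, such that
$$C'\ge\sum_{i=i_0}^I\mathbb E\Big[\mathbf 1_{\{T>i\}}\Big(\frac{\mu\kappa_2}2(N_i+\vartheta\sigma_i)-\vartheta N_i\Big)\Big]\ge\frac{\mu\kappa_2\vartheta}2\,\mathbb P(T=\infty)\sum_{i=i_0}^I\sigma_i.$$
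Since $\sum_i\sigma_i=\infty$, we obtain $\mathbb P(T=\infty)=0$.

Almost surely, the Hessian at the limit from Step 1 therefore has no negative eigenvalue. It is invertible by (c), so the limit is a strict local minimiser. ∎
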